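\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mZ}{\mathcal{Z}}
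\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A complete graph test for generic finite-variance module identification in strictly proper networks with correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods for identifying one module in a dynamic network with correlated noise can draw on the network topology and on the zero pattern of the noise spectrum. This paper determines when that knowledge permits estimation with finite asymptotic variance, if no orders are imposed on the other modules or on the noise. The modules are stable and strictly proper, the noise is Gaussian with a positive definite spectrum, all nodes are measured, and the target module has no zeros on the unit circle. Topology and zero pattern are arbitrary. A polynomial-time matching algorithm assigns one of three types to the target. For topologically generic networks, the efficient Fisher information on the target is bounded below up to a finite-dimensional subspace (type I), compact of infinite rank (type II), or of finite rank (type III). For types I and II, a target of any given order can generically be estimated from $N$ samples with mean squared error $O(1/N)$, provided that a small neighborhood of the network is known. For type III and sufficiently many target parameters, no estimator attains this rate with a locally bounded constant, even though the exact spectrum may determine the target. A target of unrestricted order is a Lipschitz function of the spectrum on some open set of networks if and only if it is of type I.
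\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} dynamic network consists of node signals that are coupled by linear systems, called modules, and driven by noise and external excitation. Research on identifying such networks has addressed the recovery of the topology \cite{MI10}, the identifiability of the entire network \cite{GW08,WVD18,HGB19}, and the estimation of one target module when the topology is given \cite{VDHB13,DVBH16,GBS18}. This paper concerns the last problem.

The starting point is the work of Ramaswamy and Van den Hof \cite{RV21}. They allow the disturbances on different nodes to be correlated, and suppose that the zero entries of the noise spectrum are known. Their aim is an estimate of small variance, and their local direct method obtains one by predicting additional node signals. Their conditions are sufficient for that particular method. When the conditions fail, it remains open whether another method could estimate the module with finite variance.

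Identifiability theory does not settle this question, because it concerns exact spectra. As will be shown, a module can be uniquely determined by the spectrum while the Fisher information on it is zero. It is also not enough to compute a Cram\'er--Rao bound for fixed model orders. That bound may be finite only because of the orders assumed for parts of the network in which the user has no interest.

We answer the question with these orders left free, for fully measured Gaussian networks with stable, strictly proper modules. Generically there are exactly three kinds of behavior, and bipartite matching decides which one occurs. In the two favorable cases we construct a local estimator with mean squared error $O(1/N)$ for a target of any given order. In the third case we prove an impossibility result for targets of sufficiently high order. It covers every estimator, and hence every selection of measured nodes.

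Two effects shape the answer. A zero in the noise spectrum holds at all leads and lags, so it can serve the equations of both of its nodes at once. Two disturbances can therefore be instruments for each other, although neither can be reconstructed first. On the other hand, a node with too many unknown modules can make such a zero useless to its partner, and this loss can spread through the network.

Section \ref{sec:setup} gives the setup, and Section \ref{sec:avail} reviews earlier results and specifies the problem. Sections \ref{sec:concepts} and \ref{sec:alg} introduce the graph concepts and the algorithm. The reasoning is outlined in Section \ref{sec:line}, and the theorems follow in Section \ref{sec:main}. After a discussion and conclusions, the Appendix contains the longer proofs.

\section{Network and identification setup}
\label{sec:setup}
We consider $L$ scalar node signals, all measured, that satisfy
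\begin{equation}\label{eq:net}
w = Gw + Rr + v .
\end{equation}
The assumptions are as follows.
\begin{itemize}
\item The modules $G_{ad}$ are stable and strictly proper. They are zero unless $d\in\mN_a$, where $\mN_a\not\ni a$ is the known set of in-neighbors of node $a$. With $F:=I-G$, the matrix $T:=F^{-1}$ is stable.
\item The noise $v$ is stationary, zero-mean and Gaussian, with spectrum $\Phi>0$. The entry $\Phi_{cb}$ is zero unless $c\in\mC_b$. The sets $\mC_b$ are known, with $b\in\mC_b$, and with $c\in\mC_b$ if and only if $b\in\mC_c$.
\item The excitation $r$ is measured unit white Gaussian noise, independent of $v$. The columns of $R$ are the unit vectors $R_k$, $k\in\mR$, where the set $\mR$ of excited nodes may be empty.
\end{itemize}
The target module is $G_{ji}$, with $i\in\mN_j$.

Transfer functions and spectra are regarded as functions on the unit circle $\T$ with real Fourier coefficients. A function is \emph{causal} if it contains only powers $z^{-k}$ with $k\ge0$, and \emph{strictly causal} if $k\geq1$. It is (strictly) \emph{anticausal} if its complex conjugate is (strictly) causal. The strictly causal subspace of $L_p$ is $\mH_p$, and $\mH:=\mH_2$. An unmarked function norm is the $L_2$ norm.

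To leave all orders free, let $\M$ be the set of pairs $M=(G,\Phi)$ of continuous functions with the above zero patterns, such that $G$ is strictly causal, $T$ is continuous and causal, and $\Phi=\Phi^*>0$. With the supremum norm, $\M$ is an open subset of a Banach space. By Fej\'er's theorem the rational networks are dense in it. The joint spectrum of $(w,r)$ is denoted by $\Sigma_M$.

Throughout, $g$ is an arbitrary stable, strictly proper rational function without zeros on $\T$, and
\[ \M_g:=\{M\in\M : G_{ji}=g\}. \]
Genericity refers to the remainder of the network, that is, to subsets of $\M_g$. A set is \emph{residual} if it contains a countable intersection of open dense sets. By Baire's theorem such a set is dense.

Let $(\Delta,\Psi)$ be a direction of change of $(G,\Phi)$, and put $X=\Delta T$. Then $TR$ changes by $TXR$, and $T\Phi T^*$ changes by $T(X\Phi+\Phi X^*+\Psi)T^*$. Whittle's formula \cite{Wh53} gives the asymptotic Fisher information per sample in this direction:
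\begin{align}
J_M(\Delta,\Psi)={}&\tfrac12\|\Phi^{-1/2}(X\Phi+\Phi X^*+\Psi)\Phi^{-1/2}\|^2\nonumber\\
&+\|\Phi^{-1/2}XR\|^2. \label{eq:J}
\end{align}

\begin{definition}[efficient information]
For $\varphi\in\mH$,
\[ \mI_M(\varphi):=\inf\{J_M(\Delta,\Psi):\ \Delta_{ji}=\varphi\}, \]
where $\Delta\in\mH^{L\times L}$ and $\Psi=\Psi^*\in L_2^{L\times L}$ have the zero patterns of $G$ and $\Phi$. \hfill$\Box$
\end{definition}

This is the usual semiparametric notion \cite{BKRW93}. The infimum is unchanged if $\Psi$ and the other entries of $\Delta$ have finitely many nonzero coefficients. For a parametrized target, $\mI_M$ thus gives the limit of the inverse normalized Cram\'er--Rao bound as all other orders grow. It is a bounded quadratic form on $\mH$, and compactness and rank refer to the operator that represents it.

\section{Available results and problem specification}
\label{sec:avail}
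The closest earlier results are the following.
\begin{itemize}
\item The local direct method \cite{RV21} is consistent and has maximum likelihood properties under conditions on signal selection and data informativity. Path-based sufficient conditions for informativity are given in \cite{VR20}, and the disturbance topology is estimated in \cite{FRV22}.
\item Necessary and sufficient conditions for single module identifiability are given in \cite{WVD18b}, and partial measurement is studied in \cite{SCV20,HMA26}. In \cite{WVD18b} the known zeros belong to the minimum-phase noise filter. A zero of $\Phi$ need not produce any zero in that filter.
\item In static simultaneous equations, a zero covariance makes one residual an instrument for another equation \cite{HT83}. The order condition of \cite{HNT87} assigns each such restriction to one of its two equations. The half-trek criterion \cite{FDD12} is a sufficient graph condition that identifies the equations in a recursive order. Its estimators are analyzed in \cite{MSD26}.
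\item For time series, a half-trek criterion is applied frequency by frequency in \cite{RWGR24}. Sufficient conditions that use a known finite lag structure appear in \cite{HRG25}. The use of one-sidedness of a filter as a restriction on the data is classical \cite{Si72}.
\end{itemize}

The problem addressed here is to decide, from $\{\mN_a\}$, $\{\mC_b\}$ and $\mR$ alone, whether $G_{ji}$ can generically be estimated with finite asymptotic variance.

\begin{example}\label{ex:1}
Take four nodes and no excitation. The only known zeros of $\Phi$ are $\Phi_{23}=\Phi_{32}=0$, and the target is $G_{21}$. Consider three sets of modules:
\begin{enumerate}
\item[(a)] $G_{21}$ and $G_{31}$;
\item[(b)] $G_{21}$ and $G_{24}$;
\item[(c)] $G_{21}$, $G_{31}$ and $G_{34}$.
\end{enumerate}
Since $v_1$ and $v_2$ are correlated, the local direct method must use $w_1$ as both input and output, which requires external excitation \cite{RV21,VR20}. At a single frequency, $\Phi_{23}=0$ is one complex equation in at least two complex unknowns. The three networks therefore look equally unpromising. They will turn out to be of three different types. \hfill$\Box$
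\end{example}

\section{Concepts and notation}
\label{sec:concepts}
All structural information is contained in the zero pattern of
\[ A:=\begin{bmatrix}F&R&\Phi\end{bmatrix}. \]
Its rows are indexed by nodes, and $A[\mX,\mQ]$ is the submatrix with rows $\mX$ and columns $\mQ$. The \emph{support} of a column is the set of nodes at which it may be nonzero. Thus $F_d$ has support $\{d\}\cup\{c:d\in\mN_c\}$, $R_k$ has support $\{k\}$, and $\Phi_b$ has support $\mC_b$. A column \emph{meets} a set of nodes if its support does. The columns of $F$ and $R$ are called \emph{causal columns}.

Let $\mE_0$ be the set of unordered pairs $\{a,b\}$ with $a\notin\mC_b$.

\begin{definition}[list of a node]
Given $\mE\subseteq\mE_0$, \emph{list $a$} consists of the columns
\[ F_d\ \ (d\notin\mN_a),\qquad R_k\ \ (k\in\mR),\qquad \Phi_b\ \ (\{a,b\}\in\mE). \]
List $j$ also contains the \emph{target column} $\tau:=F_i$. Column $k$ of list $a$ is written $(a,k)$. \hfill$\Box$
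\end{definition}

A \emph{matching} assigns distinct nodes to some of the columns of a list, each node lying in the support of its column. A node is \emph{free}, and a column is \emph{redundant}, if some maximum matching leaves it unmatched.

\begin{lemma}\label{lem:DM}
Let $\mS$ be the set of free nodes of a list, and let $\mQ$ be the set of its columns that meet $\mS$.
\begin{enumerate}
\item[a.] Every maximum matching $\pi$ matches all of $\mQ$ into $\mS$. A column $k_0$ is redundant if and only if there are columns $k_0,\dots,k_p$, $p\geq0$, with $k_p$ unmatched and with $\pi(k_l)$ in the support of $k_{l+1}$ for $l<p$.
\item[b.] For each $c\in\mS$, the set $\mQ$ can be matched into $\mS\setminus\{c\}$. Any $n\ge1$ columns of $\mQ$ together meet more than $n$ nodes of $\mS$.
\item[c.] If some columns with supports inside $\mX$ can be matched onto $\mX$, then $\mX\cap\mS=\emptyset$.
\item[d.] A free node remains free when columns are deleted.
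\end{enumerate}
\end{lemma}
{\bf Proof:} Part a is the alternating path description of the Dulmage--Mendelsohn decomposition \cite{DM58}. For b, use a maximum matching that misses $c$, and take $c$ in the support of one of the $n$ columns. In c, the columns matched to a nonempty $\mX\cap\mS$ would contradict b. For d, apply c to the non-free nodes of the shorter list. \hfill$\Box$

\begin{definition}[regular network]
A network is \emph{regular} if every square submatrix of $A$ whose pattern has a perfect matching is invertible at all $z\in\T$. \hfill$\Box$
\end{definition}

\begin{proposition}\label{prop:reg}
The regular networks are open and dense in $\M_g$. They are also dense among the networks in $\M_g$ that have constant $\Phi$.
\end{proposition}
{\bf Proof:} See Appendix \ref{app:reg}.

\section{Algorithm for classifying the target module}
\label{sec:alg}
\begin{enumerate}
\item Start from $\mE_0$. At stage $s$, let $\mS_a^s$ be the set of free nodes of list $a$ for $\mE=\mE_s$. Form $\mE_{s+1}$ by deleting every pair $\{a,b\}$ with
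\[ \mC_b\cap\mS_a^s\neq\emptyset\quad\text{or}\quad\mC_a\cap\mS_b^s\ne\emptyset . \]
Stop at the first stage $m$ at which nothing is deleted. The lists for $\mE_m$ are the \emph{final lists}.
\item Choose a maximum matching $\pi_a$ of each final list. Draw an arrow $(a,k)\to(a,k')$ if $\pi_a(k)$ lies in the support of $k'$. For each $\{a,b\}\in\mE_m$, draw arrows in both directions between $(a,\Phi_b)$ and $(b,\Phi_a)$.
\item Call a column \emph{live} if a path, possibly of length zero, leads from it to an unmatched column. Otherwise call it \emph{dead}.
\item The target is of
\begin{itemize}
\item \emph{type I} if $\tau$ is redundant in the final list $j$;
\item \emph{type II} if $\tau$ is live but not redundant;
\item \emph{type III} if $\tau$ is dead.
\end{itemize}
\end{enumerate}

Redundant columns are live by Lemma \ref{lem:DM}a. The algorithm solves $O(L^3)$ bipartite matching problems with $O(L)$ vertices each, so it runs in polynomial time. Theorem \ref{th:1} will imply that the type does not depend on the matchings chosen.

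The two columns of a pair in $\mE_m$ are both live or both dead, so we can speak of \emph{live pairs}. Let $\mP_a$ be the set of nodes matched to live columns of list $a$, and let $\mZ_a$ be its complement.

\begin{lemma}\label{lem:live}
The live columns of list $a$ have their supports in $\mP_a$. The dead columns are all matched, and are matched into $\mZ_a$. Moreover, $\mS_a^s\subseteq\mZ_a$ for $s\le m$.
\end{lemma}
{\bf Proof:} The second claim holds by definition. By the stopping rule, the columns that meet $\mS_a^m$ are causal. They are matched into $\mS_a^m$, so arrows from them lead only to each other, and they are dead. With Lemma \ref{lem:DM}d this gives the third claim. A node of $\mZ_a$ is free or is matched to a dead column. In both cases every column that meets it is dead. \hfill$\Box$

\begin{example}[Example \ref{ex:1} continued]\label{ex:2}
Here $\mC_2=\{1,2,4\}$ and $\mC_3=\{1,3,4\}$.

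In network (a), lists 2 and 3 both contain $F_2,F_3,F_4$, which are matched to nodes $2,3,4$. Node 1 is matched to $\Phi_3$ in list 2 and to $\Phi_2$ in list 3. No node is free and $\tau$ is unmatched, so the type is I.

In network (b), list 2 is $F_2,F_3,\Phi_3,\tau$, matched to nodes $2,3,4,1$. List 3 contains all four columns of $F$, which leave $\Phi_2$ unmatched. The path $(2,\tau)\to(2,\Phi_3)\to(3,\Phi_2)$ gives type II.

In network (c), list 3 is $F_2,F_3,\Phi_2$, and nodes 1 and 4 are free. The pair $\{2,3\}$ is deleted. All remaining columns of list 2 are matched, so the type is III. \hfill$\Box$
\end{example}

\section{Main results -- Line of reasoning}
\label{sec:line}
Each column of a list stands for a linear equation. Let $X\in\mH^{L\times L}$ have rows $X_a$. For the columns of the initial lists, define the residual $\rho_M(X)$ by
\begin{align}
\rho_{a,k}&=X_aA_k\qquad\text{for a causal column }k,\nonumber\\
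\rho_{a,\Phi_b}&=(X\Phi+\Phi X^*)_{ab}=X_a\Phi_b+\overline{X_b\Phi_a}.\label{eq:rho}
\end{align}
Let $\varphi\one_\tau$ be the family that equals $\varphi$ at $(j,\tau)$ and is zero elsewhere. We write $\asymp$ for equality up to positive factors that do not depend on $\varphi$.

\begin{proposition}\label{prop:dist}
For every $M\in\M$,
\[ \mI_M(\varphi)\asymp\inf_X\|\rho_M(X)-\varphi\one_\tau\|^2 . \]
\end{proposition}
{\bf Proof:} Dropping the weights in (\ref{eq:J}) changes $J_M$ by a bounded factor. Minimization over $\Psi$ then leaves the entries of $XR$ and the entries (\ref{eq:rho}) for pairs in $\mE_0$. The constraints on $\Delta=XF$ say that the components of $\rho_M(X)-\varphi\one_\tau$ belonging to columns of $F$ vanish. For arbitrary $X$, collect these components in a matrix $\Delta_0$. Replacing $X$ by $X-\Delta_0T$ enforces the constraints and changes the other components by $O(\|\Delta_0\|)$. \hfill$\Box$

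\medskip
The analysis of this distance has four steps.
\begin{enumerate}
\item A list has more free nodes than columns that meet them. For generic $\Phi$ this surplus lets it approximate any residual on the pairs concerned. Deleted pairs therefore contribute no information.
\item The first term of (\ref{eq:rho}) is causal up to a compact operator, and the second is anticausal up to a compact operator. A surviving pair thus acts as one equation for $X_a$ and another for $X_b$.
\item The dead columns form a square system, which imposes only finitely many conditions. The live columns form an overdetermined system, which generically has no nonzero solution with rational $\varphi$.
\item An estimator must deal with the exact equations, which also contain $(X\Phi X^*)_{ab}$. The entries $X_{ac}$ with $c\in\mZ_a$ need not be estimable, so their products could be harmful.
\end{enumerate}
The following combinatorial fact removes the last difficulty.

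\begin{proposition}[separation]\label{prop:sep}
If $\{a,b\}$ is a live pair, $c\in\mZ_a$ and $d\in\mZ_b$, then $c\notin\mC_d$.
\end{proposition}
{\bf Proof:} See Appendix \ref{app:sep}.

\section{Main results -- Theorems}
\label{sec:main}
\subsection{Information on the target module}

\begin{theorem}[Trichotomy]\label{th:1}
Consider the setup of Section \ref{sec:setup}.
\begin{enumerate}
\item[a.] For type I and every regular $M\in\M_g$, there are $\gamma>0$ and a finite-dimensional space $\mD_M\subset\mH$ such that
\[ \mI_M(\varphi)\ge\gamma\,\mathrm{dist}(\varphi,\mD_M)^2\quad\text{for all }\varphi\in\mH. \]
If $\Phi$ is constant, one can take $\mD_M=\{0\}$.
\item[b.] For type II, $\mI_M$ is compact and of infinite rank on a residual subset of $\M_g$.
\item[c.] For type III, $\mI_M$ has finite rank on a residual subset of $\M_g$. On this subset the rank is bounded near each regular network.
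\item[d.] For types I and II, let $\mV\subset\mH$ be any finite-dimensional space of rational functions. Then $\mI_M$ is positive definite on $\mV$ for all $M$ in an open dense subset of $\M_g$.
\end{enumerate}
\end{theorem}
{\bf Proof:} See Appendix \ref{app:th1}.

A residual set need not contain rational networks. Parts b and c nevertheless have consequences for them.

\begin{corollary}\label{cor:1}
For types II and III and any $\varepsilon>0$, the networks with $\mI_M(z^{-k})<\varepsilon$ for some $k\geq1$ form an open dense subset of $\M_g$. The same holds among the rational networks in $\M_g$.
\end{corollary}
{\bf Proof:} As an infimum of continuous functions, $\mI_M(\varphi)$ is upper semicontinuous in $M$, so the set is open. It contains every $M$ with compact $\mI_M$, since $z^{-k}\to0$ weakly. \hfill$\Box$

For these networks, the Cram\'er--Rao bound of one impulse response coefficient of the target exceeds $1/(\varepsilon N)$ once the other orders are high enough. This is so even if all other coefficients of the target are known.

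\subsection{Targets of unrestricted order}

\begin{theorem}[Stable recovery]\label{th:2}
In the setup of Section \ref{sec:setup}, the target is of type I if and only if there are a nonempty open set $\mU\subset\M$ and a constant $C$ such that
\begin{equation}\label{eq:lip}
\|G_{ji}-G'_{ji}\|\le C\|\Sigma_M-\Sigma_{M'}\|\quad\text{for all }M,M'\in\mU .
\end{equation}
For type I, every regular network with constant $\Phi$ has such a neighborhood.
\end{theorem}
{\bf Proof:} See Appendix \ref{app:th2}.

The constant does not depend on any model order, and the other modules need not be identifiable.

\subsection{Targets of finite order}
Let $g_\theta$, $\theta\in\Theta$, be a family of stable, strictly proper rational functions whose coefficients are smooth in $\theta$. Here $\Theta\subset\mathbb{R}^n$ is a small ball around $\theta_0$, with $g_{\theta_0}=g$, and the $n$ partial derivatives at $\theta_0$ are linearly independent. Finite impulse responses and coprime fractions of given degrees are examples. Let $\M_\Theta$ be the set of networks whose target belongs to this family.

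\begin{definition}[finite-variance estimation]\label{def:fv}
The target is \emph{estimable with finite variance near} $M_0\in\M_g$ if there are a neighborhood $\mU$ of $M_0$ in $\M_\Theta$, a constant $C$, and estimators $\hat\theta_N$ based on $N$ samples of $(w,r)$, such that
\[ \limsup_{N\to\infty}N\,\E_M|\hat\theta_N-\theta|^2\le C \]
for every rational $M\in\mU$, of any order. The estimators may depend on $\mU$. \hfill$\Box$
\end{definition}

\begin{theorem}[Estimation]\label{th:3}
Consider the setup of Section \ref{sec:setup}.
\begin{enumerate}
\item[a.] For types I and II and every family $g_\theta$ as above, the target is estimable with finite variance near every network in an open dense subset of $\M_g$.
\item[b.] For type III, every regular network in $\M_g$ has a neighborhood $\mO\subset\M_g$ and an integer $n_0$ with the following property. For any family with $n>n_0$ parameters, the target is estimable with finite variance near no network of $\mO$.
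\end{enumerate}
\end{theorem}
{\bf Proof:} See Appendix \ref{app:th3}.

Thus targets of all finite orders are generically estimable with finite variance if and only if $\tau$ is live. The estimator in part a first fits a pilot model. It then makes one linear least squares correction, using the equations of the live columns.

\begin{example}[Example \ref{ex:2} continued]
In network (a) the linearized constraint is
\[ \varphi\,\Phi_{13}+\Phi_{21}\overline{\Delta_{31}}=0 . \]
For white noise with $\Phi_{13}\Phi_{21}\ne0$, the two terms occupy disjoint lags, so the one zero of $\Phi$ determines both changes. The space $\mD_M$ cannot be omitted for colored noise. If $\Phi_{21}$ is a nonzero constant and $\Phi_{13}$ is a nonzero multiple of $z^2$, the left side maps $\mH\times\mH$ onto $L_2$. Its kernel has dimension one, with $\varphi=z^{-1}$, and such a kernel persists under small changes of $\Phi$.

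In network (b) the constraint is $\varphi\Phi_{13}+\Delta_{24}\Phi_{43}=0$. There is one instrument for two modules. Information on $\varphi$ arises only because $\varphi\Phi_{13}/\Phi_{43}$ must be strictly causal. Generically this suffices for every fixed order, but the bound diverges as the order grows.

In network (c), let $x,y_1,y_4$ be the differences in $G_{21},G_{31},G_{34}$ between $M$ and another network with the same spectrum. They satisfy exactly
\[ x\Phi_{13}+(\Phi_{21}+x\Phi_{11})\bar y_1+(\Phi_{24}+x\Phi_{14})\bar y_4=0 . \]
If $x$ is rational and $\Phi$ lies in the residual set of Lemma \ref{lem:trans}, this forces $x=0$. A rational target is therefore generically determined by the spectrum. However, if $X$ has the single nonzero entry $X_{21}=\varphi$, then $\rho_M(X)-\varphi\one_\tau$ is supported on the deleted pair. By Lemma \ref{lem:prune}, $\mI_M$ is generically zero. \hfill$\Box$
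\end{example}

\begin{remark}
Suppose that $\Phi$ is block diagonal with full blocks. By Lemma \ref{lem:DM}c no pair is deleted. If a causal column of list $j$ is matched into another block, it has arrows to all $\Phi$-columns of that block, and one of these is unmatched. Hence type II does not occur. Let $\mX$ consist of $\mR$ and the nodes outside the block of $j$. At a regular network, $\tau$ is redundant exactly when it lies in the span of the other columns. After multiplication by $T$ this reads
\[ \operatorname{rank}T[\mN_j,\mX]>\operatorname{rank}T[\mN_j\setminus\{i\},\mX], \]
which is the identifiability condition of \cite{WVD18b}.
\end{remark}

\section{Discussion}
The negative results allow the use of all node signals. They therefore also limit every method that measures fewer nodes, whether direct or indirect. The positive results show that external excitation can be unnecessary where the local direct method needs it, as in networks (a) and (b). Since $\mR$ is an input of the algorithm, candidate excitation locations can be compared by rerunning it.

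Several questions are not settled here. The estimator of Theorem \ref{th:3} needs a known neighborhood of the network, and its pilot step is not claimed to be computationally efficient. Its variance is shown to be finite, not minimal. Genericity is topological, and at a particular rational network the information may exceed its generic value. Direct feedthrough and singular noise spectra are not covered, and the positive results assume that all nodes are measured.

\section{Conclusions}
For fully measured Gaussian networks with stable, strictly proper modules, the topology, the excitation locations and the zero pattern of the noise spectrum determine the generic form of the information on a module. Only three forms occur, and a matching algorithm distinguishes them in polynomial time. The same algorithm decides whether targets of all finite orders can generically be estimated, locally, with finite variance. It also decides whether a target of unrestricted order can be recovered stably on some open set of networks.

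\appendices
\section{Proof of Proposition \ref{prop:reg}}
\label{app:reg}
Openness is clear. For density we use the following fact. If $f$ is smooth on $\T$, then $f+\alpha z^{-1}+\beta z^{-2}$ has no zero on $\T$ for almost all real $(\alpha,\beta)$. Indeed, each nonreal $z$ excludes one point, which depends smoothly on $z$, and $z=\pm1$ exclude two lines.

There are finitely many minors with a perfect matching, and we treat them in order of size. Let $p$ be one of them. Start from a rational network at which those treated earlier have no zeros. Call an entry $x$ of the submatrix \emph{adjustable} if it is a module other than $G_{ji}$, or if it is an entry $\Phi_{cb}$ and column $\Phi_c$ is absent from the submatrix.

Suppose that some perfect matching uses an adjustable entry $x$. Then $p=\pm xp_1+p_0$, where $p_0$ and $p_1$ involve neither $x$ nor the conjugate entry. The smaller minor $p_1$ has a perfect matching, and hence no zeros. By the above fact, adding a suitable small $\alpha z^{-1}+\beta z^{-2}$ to $x$ removes all zeros of $p$.

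Otherwise, every perfect matching maps the $\Phi$-columns onto the rows with the same indices, and uses no module except possibly $G_{ji}$. Its restriction to the causal columns is then unique. So $p$ is a principal minor of $\Phi$ multiplied by $\pm1$ or $\pm g$, and has no zeros.

To keep $\Phi$ constant, adjust a module whenever a perfect matching uses one other than $G_{ji}$. If none does, then $p=p'+gp''$ with real constants $p',p''$. Unless both are zero, $p$ can vanish only at the finitely many points of $\T$ where $g$ is real. It then suffices to add a small real constant to $x$, avoiding finitely many values. \hfill$\Box$

\section{Proof of Proposition \ref{prop:sep}}
\label{app:sep}
Write $\mX\perp\mX'$ if $c\notin\mC_d$ for all $c\in\mX$ and $d\in\mX'$. Introduce a formal stage $m+1$, with the final lists and with $\mS_a^{m+1}:=\mZ_a$.

\emph{Step 1.} Let $d\in\mZ_b$. Say that $d$ \emph{inherits from $b$ at stage $s$} if all live columns of list $b$ belong to list $d$ at that stage. We claim that this holds whenever
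\begin{equation}\label{eq:inh}
\mS_u^{s'}\perp\{d\}\quad\text{for all live pairs }\{u,b\}\text{ and all }s'<s .
\end{equation}
The live columns of list $b$ avoid $d$, and every column of $A$ that avoids $d$ belongs to the initial list $d$. So $d$ inherits at stage $0$. Suppose that it inherits at a stage $s'<s$. Lemma \ref{lem:DM}c, with $\mX=\mP_b$, gives $\mS_d^{s'}\subseteq\mZ_b$. For a live pair $\{u,b\}$, the set $\mS_d^{s'}$ therefore avoids $\mC_u$. By (\ref{eq:inh}), $\mS_u^{s'}$ avoids $\mC_d$. Hence $\{d,u\}$ is not deleted, and $d$ inherits at stage $s'+1$.

\emph{Step 2.} We show that $\mS_a^s\perp\mS_b^t$ for all live pairs $\{a,b\}$ and all $s,t\le m+1$ that are not both $m+1$. The proof is by induction on $s+t$.

By Step 1 and the induction hypothesis, each $d\in\mS_b^t$ inherits from $b$ at stage $s$. In particular $\Phi_a$ is in list $d$, so $\Phi_d$ is in list $a$ at stage $s$. Symmetrically, $\Phi_c$ is in list $b$ at stage $t$ for each $c\in\mS_a^s$.

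Let $\mX\subseteq\mS_a^s$ and $\mX'\subseteq\mS_b^t$ consist of the nodes that take part in a violation of $\mS_a^s\perp\mS_b^t$, and suppose that they are nonempty. Each column $\Phi_d$, $d\in\mX'$, meets $\mS_a^s$, and does so only within $\mX$. If $s\leq m$, Lemma \ref{lem:DM}b gives $|\mX'|<|\mX|$. If $s=m+1$, these columns are dead and are matched into $\mZ_a$, which gives $|\mX'|\le|\mX|$. Symmetrically $|\mX|\le|\mX'|$, strictly if $t\le m$. At least one inequality is strict, a contradiction.

Steps 1 and 2 together show that every $d\in\mZ_b$ inherits from $b$ in the final lists.

\emph{Step 3.} Let $\{a,b\}$ be live. All pairs $\{a,d\}$ with $d\in\mZ_b$ now belong to $\mE_m$. By Lemma \ref{lem:live}, the desired relation $\mZ_a\perp\mZ_b$ holds if and only if all these pairs are live.

We use induction on the length of a shortest path from either column of $\{a,b\}$ to an unmatched column. By symmetry, let this path start at $(b,\Phi_a)$. Let $k_0=\Phi_a,k_1,\dots,k_p$ be its initial part within list $b$. Either $k_p$ is unmatched, or $k_p=\Phi_u$ for a live pair $\{b,u\}$ with a shorter path.

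Fix $d\in\mZ_b$, and let $\Gamma$ be the set of live columns of list $b$ that are dead in list $d$. The matching $\pi_d$ maps $\Gamma$ injectively into $\mP_b\cap\mZ_d$. Conversely, each node of $\mP_b\cap\mZ_d$ is matched by $\pi_b$ to a live column of list $b$. That column meets $\mZ_d$, so it lies in $\Gamma$. By counting, $\pi_b$ matches all of $\Gamma$, and matches it onto $\mP_b\cap\mZ_d$.

Consequently, if $k_l\in\Gamma$ and $l<p$, then $k_{l+1}$ meets $\mZ_d$ and lies in $\Gamma$. But $k_p\notin\Gamma$: either it is unmatched, or $k_p=\Phi_u$ and $\{d,u\}$ is live by the induction hypothesis. Thus $k_0\notin\Gamma$, which means that $\{a,d\}$ is live. \hfill$\Box$

\section{Proof of Theorem \ref{th:1}}
\label{app:th1}
Let $P_+$ and $P_-$ be the projections onto the strictly causal and the strictly anticausal functions. They are bounded on $L_2$ and on $L_4$. We use three standard facts.
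\begin{itemize}
\item For continuous $f$, the Hankel operator $h\mapsto P_-(fh)$ is compact on causal functions, and likewise with the two sides exchanged \cite{Pe03}. It has finite rank when $f$ is a Laurent polynomial, and the general case follows by uniform approximation.
\item Let $\mB$ be a bounded operator with $\|x\|\le C\|\mB x\|+\|\mK x\|$, where $\mK$ is compact. Then $\mB$ has finite-dimensional kernel and closed range.
\item A causal $L_2$ function that vanishes on an arc is zero.
\end{itemize}

\subsection{Transcendental spectra}
Take one indeterminate for each ordered pair $(c,b)$ with $c\in\mC_b$. Call $\Phi$ \emph{transcendental} if no nonzero polynomial in these indeterminates, with causal $L_2$ coefficients, vanishes almost everywhere when the entries $\Phi_{cb}$ are substituted. Conjugation permutes these entries, so the same then holds for anticausal coefficients. The next lemma is in the spirit of the genericity of cyclic vectors for the backward shift \cite{DSS70}.

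\begin{lemma}\label{lem:trans}
The transcendental spectra form a residual subset of the admissible spectra.
\end{lemma}
{\bf Proof:} After multiplication by a power of $z$ and a constant, the coefficient vector $h$ of a nonzero relation satisfies $|h(\infty)|=1$. Let $\Omega_n$ be the set of spectra that have such a relation of degree at most $n$ with $\|h\|\le n$. By weak compactness, $\Omega_n$ is closed. It remains to show that it has no interior.

The Hermitian matrices with the given pattern are a real form of the complex matrices with that pattern. We can therefore choose finitely many of them, $B_1,\dots,B_q$, such that no nonzero complex polynomial of degree at most $n$ vanishes at all $B_l$. Choose a continuous Hermitian $\Psi$, with the given pattern and real Fourier coefficients, that equals $B_l$ on some arc of the upper half circle for each $l$.

Let $\Phi^0$ be an admissible Laurent polynomial, and let $\varepsilon>0$ be small. Suppose that $p(z,\cdot)$ is a relation of degree at most $n$ for $\Phi^0+\varepsilon\Psi$. The function $p(z,\Phi^0(z)+\varepsilon B_l)$ is a power of $z$ times a causal $L_2$ function with complex coefficients. It vanishes on an arc, and hence almost everywhere. By the choice of the $B_l$, we get $p(z,\cdot)=0$ for almost all $z$. Thus $\Phi^0+\varepsilon\Psi\notin\Omega_n$, and such spectra are dense. \hfill$\Box$

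\subsection{Lower bounds on the information}
Let $X_{\mP}$ be obtained from $X$ by setting $X_{ac}=0$ for all $c\in\mZ_a$. Let $\rho^\ell_M$ consist of the live components of $\rho_M$. By Lemma \ref{lem:live} it depends only on $X_{\mP}$, and we regard it as an operator on such matrices. Let $\rho^\circ_M$ be $\rho^\ell_M$ without the component $\tau$. Let $A^a$ be the submatrix of $A$ formed by the rows $\mP_a$ and the live columns of list $a$.

\begin{lemma}\label{lem:fred}
Let $M$ be regular and $p\in\{2,4\}$. On matrices with entries in $\mH_p$, the operator $\rho^\ell_M$ has finite-dimensional kernel and closed range. For type I the same holds for $\rho^\circ_M$, which is injective if $\Phi$ is constant.
\end{lemma}
{\bf Proof:} The matched columns of $A^a$ form an invertible block, so $A^a$ has a continuous right inverse $B_a$. The live residuals of list $a$ form the row $\rho_a=X_aA^a+W_a$. Here $W_a$ has the entry $\overline{X_b\Phi_a}$ in column $\Phi_b$, and zeros in the causal columns. Hence
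\[ X_a=P_+(\rho_aB_a)-P_+(W_aB_a), \]
and the last term is a compact function of $X$. This proves the first claim.

For type I, shift $\pi_j$ along a path from $\tau$ to an unmatched column of list $j$. This matches $\mP_j$ to live columns other than $\tau$, so the same argument applies to $\rho_M^\circ$. If $\Phi$ is constant, then $X_aA^a$ is strictly causal and $W_a$ is strictly anticausal. A zero residual then makes the corresponding entries of $X_aA^a$ vanish, and so $X_a=0$. \hfill$\Box$

\begin{lemma}\label{lem:inj}
Let $\tau$ be live, and let $M$ be regular with rational $G$ and transcendental $\Phi$. If $\varphi\in\mH$ is rational, $X=X_{\mP}$ and $\rho^\ell_M(X)=\varphi\one_\tau$, then $X=0$ and $\varphi=0$.
\end{lemma}
{\bf Proof:} The equations of list $a$ read $X_aA^a=u$, where
\[ u_{\Phi_b}=-\sum_{c\in\mC_a}\Phi_{ac}\overline{X_{bc}},\qquad u_\tau=\varphi\ \ (\text{if }a=j), \]
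and the other entries of $u$ are zero. Call a live column $(a,\Phi_b)$ \emph{forced} if $X_{bc}\neq0$ for some $c\in\mC_a$. Call $\tau$ forced if $\varphi\neq0$. Since each $A^a$ has full row rank, it suffices to show that no column is forced.

Let $(a,k_0)$ be forced. Let $B$ consist of the $n$ rows $c$ of $A^a$ for which $X_{ac}\neq0$. The row $u$ lies in the row space of $B$. So for every set $\kappa$ of $n+1$ columns,
\begin{equation}\label{eq:minor}
\sum_{k\in\kappa}\pm\, u_k\det B[\,\cdot\,,\kappa\setminus\{k\}]=0\quad\text{a.e.}
\end{equation}
After clearing the denominators of $G$ and $\varphi$, the left side is a polynomial in the entries of $\Phi$ with anticausal $L_2$ coefficients. By transcendence it is the zero polynomial.

The indeterminates in $u$ belong to columns $\Phi_c$ with $c\in\mC_a$, and these columns are not in list $a$. The term $k=\Phi_b$ of (\ref{eq:minor}) thus has degree zero in the indeterminates of column $\Phi_b$, while every other term is homogeneous of degree one in them. Hence all terms vanish separately. Since $u_{k_0}$ is a nonzero polynomial, we have $n\geq1$, and deleting $k_0$ leaves $B$ with rank less than $n$. (If $B$ is square, this holds trivially.) At some $z\in\T$ there is therefore a nonzero row $\xi$, supported on $\{c:X_{ac}\ne0\}$, that annihilates all columns of $A^a(z)$ except $k_0$.

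Now choose, among all forced columns, one with a shortest path to an unmatched column, and call it $(a,k_0)$. Let $k_0,\dots,k_p$ be the initial part of this path within list $a$. Shift the matching by assigning $\pi_a(k_l)$ to $k_{l+1}$ for $l<p$.

If $k_p$ is unmatched, the shift matches all of $\mP_a$ to live columns other than $k_0$. By regularity $\xi=0$, which is impossible. So $k_p=\Phi_b$ is matched, say to $c\in\mC_b$, and the path continues to $(b,\Phi_a)$. The shift now matches $\mP_a\setminus\{c\}$ to live columns other than $k_0$, so $\xi_c=0$ would again give $\xi=0$. Hence $X_{ac}\ne0$. Then $(b,\Phi_a)$ is forced and has a shorter path, a contradiction. \hfill$\Box$

\medskip
\emph{Proof of part a.} Put $\mD_M=\{X_jF_i: X\in\ker\rho^\circ_M\}$. By Lemma \ref{lem:fred}, $\mathrm{dist}(X_{\mP},\ker\rho_M^\circ)\le C\|\rho_M^\circ(X)\|$. The support of $F_i$ lies in $\mP_j$. Therefore $\mathrm{dist}(\varphi,\mD_M)\le C'\|\rho_M(X)-\varphi\one_\tau\|$ for all $X$, and Proposition \ref{prop:dist} applies.

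\emph{Proof of part d.} Consider the operator
\begin{equation}\label{eq:B}
\mB_M(X_{\mP},\varphi):=\rho_M^\ell(X)-\varphi\one_\tau,\qquad\varphi\in\mV .
\end{equation}
By Lemmas \ref{lem:fred} and \ref{lem:inj}, it is bounded below in $L_2$ and in $L_4$ whenever $M$ is regular, $G$ is rational and $\Phi$ is transcendental. These networks are dense in $\M_g$. Since $\mB_M$ is norm continuous in $M$, both lower bounds hold on an open dense set. Proposition \ref{prop:dist} gives the claim.

\subsection{Upper bounds on the information}
The residuals lie in the real Hilbert space of families $y$ with $y_{a,k}\in\mH$ for causal $k$ and $y_{a,\Phi_b}=\overline{y_{b,\Phi_a}}\in L_2$. Let $\mY_M$ be the orthogonal complement of the range of $\rho_M$. By Proposition \ref{prop:dist},
\begin{equation}\label{eq:dual}
\mI_M(\varphi)\asymp\sup\{\langle y_\tau,\varphi\rangle^2:\ y\in\mY_M,\ \|y\|\le1\}.
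\end{equation}
So $\mI_M$ is compact if the map $y\mapsto y_\tau$ on $\mY_M$ is compact, and it has the same rank as this map.

Put $\mu_{a,k}=\overline{y_{a,k}}$ for causal $k$, and $\mu_{a,\Phi_b}=2\overline{y_{a,\Phi_b}}$. Then $\langle\rho_M(X),y\rangle=\sum_a\int_\T X_ah_a$, where
\begin{equation}\label{eq:h}
h_a:=\sum_kA_k\,\mu_{a,k}
\end{equation}
and the sum runs over the initial list $a$. Thus $y\in\mY_M$ if and only if every $h_a$ is causal.

\begin{lemma}\label{lem:prune}
Let $M$ be regular with transcendental $\Phi$. Then every $y\in\mY_M$ vanishes on all deleted pairs.
\end{lemma}
{\bf Proof:} Suppose that $y$ vanishes on the pairs outside $\mE_s$. Let $\{a,b\}\in\mE_s$ and $c\in\mC_b\cap\mS_a^s$. Let $\mQ\ni\Phi_b$ be the set of columns of list $a$ at stage $s$ that meet $\mS_a^s$. By Lemma \ref{lem:DM}b, $\mQ$ can be matched onto some $\mX\subseteq\mS_a^s\setminus\{c\}$. On the rows $\mX'=\mX\cup\{c\}$, only columns of $\mQ$ contribute to (\ref{eq:h}). Hence
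\[ \det\begin{bmatrix}A[\mX',\mQ]&h_a[\mX']\end{bmatrix}=0\quad\text{a.e.} \]
With $G$ and $h_a$ held fixed, this determinant is a polynomial in the entries of $\Phi$ with causal $L_2$ coefficients. So it is the zero polynomial. Its derivative with respect to $\Phi_{cb}$, evaluated at the actual spectrum, is
\[ \pm\det\begin{bmatrix}A[\mX,\mQ\setminus\{\Phi_b\}]&h_a[\mX]\end{bmatrix}=\pm\mu_{a,\Phi_b}\det A[\mX,\mQ]. \]
Regularity gives $\mu_{a,\Phi_b}=0$, and induction on $s$ finishes the proof. \hfill$\Box$

\medskip
\emph{Proof of parts b and c.} The networks of Lemma \ref{lem:prune} form a residual set. Let $M$ be one of them, and let $y\in\mY_M$. Let $\Gamma$ be a set of matched columns of the final list $a$ that is closed under the arrows within that list. No other column of the final list meets $\pi_a(\Gamma)$, and $B=A[\pi_a(\Gamma),\Gamma]$ is invertible on $\T$. By (\ref{eq:h}) and Lemma \ref{lem:prune}, $B\mu_{a,\Gamma}$ is causal. Therefore
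\begin{equation}\label{eq:comp}
P_-\mu_{a,\Gamma}=P_-B^{-1}(1-P_-)B\,\mu_{a,\Gamma}.
\end{equation}
The operator on the right is compact. It is defined at every regular network and is norm continuous in the network.

For type II, let $\Gamma$ consist of the columns reached from $\tau$ within list $j$. They are all matched, since $\tau$ is not redundant. The function $\mu_{j,\tau}$ is strictly anticausal, so (\ref{eq:comp}) shows that $y\mapsto y_\tau$ is compact. Part d, applied to $\mathrm{span}\{z^{-1},\dots,z^{-n}\}$ for every $n$, gives infinite rank on a residual set. This proves b.

For type III, apply (\ref{eq:comp}) to the dead columns of every list. The dead part $y_{\mathrm d}$ of $y$ is recovered from the functions $P_-\mu_{a,k}$ of dead columns and finitely many constants. Indeed, $\mu_{a,k}=P_-\mu_{a,k}$ for causal $k$, while
\[ \mu_{a,\Phi_b}=P_-\mu_{a,\Phi_b}+\textstyle\int_\T\mu_{a,\Phi_b}+\overline{P_-\mu_{b,\Phi_a}}. \]
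Hence $y_{\mathrm d}=\mK_My_{\mathrm d}$, where $\mK_M$ is compact and norm continuous on the regular networks. The kernel of $1-\mK_M$ has finite, locally bounded dimension. Since $y_\tau$ is a component of $y_{\mathrm d}$, part c follows from (\ref{eq:dual}). \hfill$\Box$

\section{Proof of Theorem \ref{th:2}}
\label{app:th2}
Let $M$ and $M'$ lie in a small neighborhood of a fixed network. All constants below are uniform on this neighborhood. Put
\[ X=(G-G')T,\quad Y=I+X=F'T,\quad\varphi=G_{ji}-G'_{ji}, \]
and $\delta_p=\|\Sigma_M-\Sigma_{M'}\|_p$. The joint spectrum determines $TR$ and $T\Phi T^*$. Since $XR=F'(T-T')R$ and $Y\Phi Y^*-\Phi'=F'(T\Phi T^*-T'\Phi'T'^*)F'^*$, we have
\begin{equation}\label{eq:small}
\|XR\|_p+\|Y\Phi Y^*-\Phi'\|_p\le C\delta_p .
\end{equation}

Row $a$ of $Y-X_{\mP}$ is supported on $\{a\}\cup\mZ_a$. For a live pair $\{a,b\}$, Lemma \ref{lem:live} and Proposition \ref{prop:sep} therefore show that entry $(a,b)$ of $(Y-X_{\mP})\Phi(Y-X_{\mP})^*$ is zero. Equivalently,
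\begin{equation}\label{eq:exact}
(Y\Phi Y^*)_{ab}=(X_{\mP}\Phi Y^*+Y\Phi X_{\mP}^*-X_{\mP}\Phi X_{\mP}^*)_{ab}.
\end{equation}
Also $\Phi'_{ab}=0$ and $XF=G-G'$. With (\ref{eq:small}) this gives
\begin{equation}\label{eq:nonlin}
\|\rho^\ell_M(X)-\varphi\one_\tau\|_p\le C\big(\delta_p+\|X\|_\infty\|X_{\mP}\|_p\big).
\end{equation}

Suppose that the type is I. Take a regular network with constant $\Phi$, which exists by Proposition \ref{prop:reg}. By Lemma \ref{lem:fred} and continuity, $\rho_M^\circ$ is uniformly bounded below near it. On a small enough neighborhood the last term of (\ref{eq:nonlin}) can be absorbed, so $\|X_{\mP}\|\le C\delta_2$. Since $\varphi=(X_{\mP}F)_{ji}$, this proves (\ref{eq:lip}).

Conversely, suppose that (\ref{eq:lip}) holds on $\mU$. Differentiation along Laurent polynomial directions gives $\|\Delta_{ji}\|^2\le C_MJ_M(\Delta,\Psi)$. So $\mI_M$ is bounded below, and is not compact, at every $M\in\mU$. By the first fact in Appendix \ref{app:reg}, $\mU$ meets $\M_g$ for some $g$ without zeros on $\T$. Parts b and c of Theorem \ref{th:1} now exclude types II and III. \hfill$\Box$

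\section{Proof of Theorem \ref{th:3}}
\label{app:th3}
For $\eta\in\mathbb{R}^n$, let $\dot g_\theta\eta$ be the derivative of $g_\theta$ in the direction $\eta$.

\subsection{Proof of part a}
Take $\mV=\dot g_{\theta_0}\mathbb{R}^n$. Let $M_0$ lie in the open dense set on which (\ref{eq:B}) is bounded below in $L_2$ and $L_4$. On a small neighborhood $\mU\subset\M_\Theta$ of $M_0$, the operators
\[ (X_{\mP},\eta)\mapsto\rho_M^\ell(X)-(\dot g_\theta\eta)\one_\tau \]
are uniformly bounded below in both norms. Let $\Lambda_M$ be the $\eta$-component of the least squares left inverse in $L_2$. It is continuous in $M$ and uniformly bounded.

Let $M,M'\in\mU$ have parameters $\theta,\theta'$, and put $\delta=\|\Sigma_M-\Sigma_{M'}\|_\infty$. We use the notation of Appendix \ref{app:th2}. We have $\varphi=\dot g_\theta(\theta-\theta')+O(|\theta-\theta'|^2)$. After shrinking $\mU$, (\ref{eq:nonlin}) with $p=4$ therefore gives
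\begin{equation}\label{eq:pilot}
\|X_{\mP}\|_4+|\theta-\theta'|\le C\delta .
\end{equation}

\emph{Step 1: a correction with quadratic error.} Let $M$ generate the data. The residual signal of the model $M'$ is
\[ v'=F'w-Rr=Yv+XRr . \]
Define a family $\nu$ on the live columns as follows. The entry $\nu_{a,\Phi_b}$ is the cross spectrum of $v'_a$ and $v'_b$. The entry $\nu_{a,R_k}$ is the cross spectrum of $v'_a$ and $r_k$. On the columns of $F$, including $\tau$, the entries are zero. For given $M'$, the family $\nu$ is a linear function of $\Sigma_M$, with uniformly bounded $L_2$ operator norm.

With the strictly causal matrix $Z=X_{\mP}Y^{-1}$, we claim that
\begin{equation}\label{eq:exp}
\|\nu-\rho^\ell_{M'}(Z)+\varphi\one_\tau\|\le C\delta^2 .
\end{equation}
On the live columns of $F$ the difference is zero, because $ZF'=X_{\mP}F$. On the live columns of $R$ we have $\nu_{a,R_k}=(X_{\mP}R)_{ak}$ and
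\[ ZR=X_{\mP}R-X_{\mP}Y^{-1}XR . \]
On a live pair we have $\nu_{a,\Phi_b}=(Y\Phi Y^*+XR(XR)^*)_{ab}$. Here we apply (\ref{eq:exact}) together with
\[ X_{\mP}\Phi Y^*=Z\Phi'+Z(Y\Phi Y^*-\Phi') . \]
In each case every remaining term has two factors that are $O(\delta)$ in $L_4$, by (\ref{eq:small}) and (\ref{eq:pilot}), and its other factors are bounded. This proves (\ref{eq:exp}). Since $\varphi=\dot g_{\theta'}(\theta-\theta')+O(\delta^2)$, it follows that
\begin{equation}\label{eq:onestep}
\theta=\theta'+\Lambda_{M'}\nu+O(\delta^2).
\end{equation}

\emph{Step 2: the estimator.} We use the classical one-step construction with sample splitting \cite{BKRW93}. Divide the data into three equal blocks. From the first and the last block, form spectral estimates $\hat\Sigma_1$ and $\hat\Sigma_2$. Each uses the sample covariances, normalized by the block length, up to lag $\lceil\log^2N\rceil$.

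Fix a dense sequence in $\mU$. Let $M'$ be its first element for which $\|\Sigma_{M'}-\hat\Sigma_1\|_\infty$ is within $1/N$ of the infimum over $\mU$. Let $\hat\nu$ be $\nu$ with $\Sigma_M$ replaced by $\hat\Sigma_2$, and set
\[ \hat\theta_N=\theta'+\Lambda_{M'}\hat\nu . \]

\emph{Step 3: the error.} Let $M$ be rational. Its covariances decay exponentially, and the error of each sample covariance has fourth moment $O(N^{-2})$. Since $\delta\le2\|\hat\Sigma_1-\Sigma_M\|_\infty+1/N$, we obtain $\E\delta^4=O(N^{-2}\log^8N)$. The remainder in (\ref{eq:onestep}) thus has mean square $o(1/N)$.

Each component of $\Lambda_{M'}(\hat\nu-\nu)$ has the form $\langle\psi,\hat\Sigma_2-\Sigma_M\rangle$, where $\psi$ depends only on $M'$ and $\|\psi\|\le C$. For fixed $\psi$, the quantity $\langle\psi,\hat\Sigma_2\rangle$ is a Gaussian quadratic form. Its block Toeplitz matrix has squared Frobenius norm $O(\|\psi\|^2/N)$. Its variance is therefore at most $C\|\Sigma_M\|_\infty^2\|\psi\|^2/N$, and its bias is $O(\|\psi\|/N)$.

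Finally, $(w,r)$ is the output of an exponentially stable filter driven by Gaussian white noise. In computing the last block, discard the driving noise from before the middle block. This makes $\hat\Sigma_2$ independent of $M'$, and changes it by an exponentially small amount in mean square. The bound for fixed $\psi$ therefore applies. Hence $\limsup_N N\E_M|\hat\theta_N-\theta|^2$ is bounded by a constant that depends only on $\mU$.

\subsection{Proof of part b}
Take an open neighborhood $\mO$ and a rank bound $n_0$ from Theorem \ref{th:1}c, and let $n>n_0$. Suppose that Definition \ref{def:fv} is satisfied near a network of $\mO$, with an open set $\mU$ and a constant $C$.

The set $\mU\cap\mO$ contains a network whose information has rank at most $n_0$. At this network $\mI_M(\dot g_{\theta_0}\eta)=0$ for some unit vector $\eta$. Fix $\varepsilon>0$. By upper semicontinuity, some rational network in $\mU\cap\mO$ has $\mI_M(\dot g_{\theta_0}\eta)<\varepsilon$. Choose a direction with $J_M<\varepsilon$ in which all entries other than the target are Laurent polynomials. Move these entries linearly with a scalar $s$, and put $\theta=\theta_0+s\eta$. For $s$ in a small closed interval this gives rational networks in $\mU$, whose information per sample on $s$ is less than $\varepsilon$.

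Let $\hat s_N=\eta^T(\hat\theta_N-\theta_0)$. The sets
\[ \{s:\ N\E_s(\hat s_N-s)^2\le C+1\ \text{for all }N\ge N_0\} \]
are closed by Fatou's lemma, and they cover the interval as $N_0$ varies. By Baire's theorem one of them contains a subinterval. Let $\lambda$ be a smooth density supported in it, with $\int\lambda'^2/\lambda<\infty$. The van Trees inequality \cite{GL95} states that
\[ \int\E_s(\hat s_N-s)^2\lambda\,ds\ge\Big(\int J_N\lambda\,ds+\int\frac{\lambda'^2}{\lambda}\,ds\Big)^{-1}, \]
where $J_N(s)$ is the Fisher information in $N$ samples. The spectra are uniformly positive definite and have bounded derivatives in $s$. So $J_N/N$ is bounded, and it converges to (\ref{eq:J}). Letting $N\to\infty$ gives $C+1\geq1/\varepsilon$. Since $\varepsilon$ is arbitrary, this is a contradiction. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{MI10} D. Materassi and G. Innocenti, ``Topological identification in networks of dynamical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 8, 2010.
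\bibitem{GW08} J. Gon\c{c}alves and S. Warnick, ``Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks,'' \emph{IEEE Trans. Autom. Control}, vol. 53, no. 7, 2008.
\bibitem{WVD18} H. H. M. Weerts, P. M. J. Van den Hof, and A. G. Dankers, ``Identifiability of linear dynamic networks,'' \emph{Automatica}, vol. 89, 2018.
\bibitem{HGB19} J. M. Hendrickx, M. Gevers, and A. S. Bazanella, ``Identifiability of dynamical networks with partial node measurements,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 6, 2019.
\bibitem{VDHB13} P. M. J. Van den Hof, A. G. Dankers, P. S. C. Heuberger, and X. Bombois, ``Identification of dynamic models in complex networks with prediction error methods: Basic methods for consistent module estimates,'' \emph{Automatica}, vol. 49, no. 10, 2013.
\bibitem{DVBH16} A. G. Dankers, P. M. J. Van den Hof, X. Bombois, and P. S. C. Heuberger, ``Identification of dynamic models in complex networks with prediction error methods: Predictor input selection,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 4, 2016.
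\bibitem{GBS18} M. Gevers, A. S. Bazanella, and G. Vian da Silva, ``A practical method for the consistent identification of a module in a dynamical network,'' arXiv:1811.01943, 2018.
\bibitem{RV21} K. R. Ramaswamy and P. M. J. Van den Hof, ``A local direct method for module identification in dynamic networks with correlated noise,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 11, 2021. arXiv:1908.00976.
\bibitem{Wh53} P. Whittle, ``The analysis of multiple stationary time series,'' \emph{J. Roy. Statist. Soc. B}, vol. 15, 1953.
\bibitem{BKRW93} P. J. Bickel, C. A. J. Klaassen, Y. Ritov, and J. A. Wellner, \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins Univ. Press, 1993.
\bibitem{VR20} P. M. J. Van den Hof and K. R. Ramaswamy, ``Path-based data-informativity conditions for single module identification in dynamic networks,'' in \emph{Proc. 59th IEEE Conf. Decision and Control}, 2020.
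\bibitem{FRV22} S. J. M. Fonken, K. R. Ramaswamy, and P. M. J. Van den Hof, ``A scalable multi-step least squares method for network identification with unknown disturbance topology,'' arXiv:2106.07548, 2021.
\bibitem{WVD18b} H. H. M. Weerts, P. M. J. Van den Hof, and A. G. Dankers, ``Single module identifiability in linear dynamic networks,'' arXiv:1803.02586, 2018.
\bibitem{SCV20} S. Shi, X. Cheng, and P. M. J. Van den Hof, ``Single module identifiability in linear dynamic networks with partial excitation and measurement,'' arXiv:2012.11414, 2020.
\bibitem{HMA26} A. Hansson, J. V. Galv\~ao da Mata, and M. S. Andersen, ``Informativity and identifiability for identification of networks of dynamical systems,'' arXiv:2602.20107, 2026.
\bibitem{HT83} J. A. Hausman and W. E. Taylor, ``Identification in linear simultaneous equations models with covariance restrictions: An instrumental variables interpretation,'' \emph{Econometrica}, vol. 51, no. 5, 1983.
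\bibitem{HNT87} J. A. Hausman, W. K. Newey, and W. E. Taylor, ``Efficient estimation and identification of simultaneous equation models with covariance restrictions,'' \emph{Econometrica}, vol. 55, no. 4, 1987.
\bibitem{FDD12} R. Foygel, J. Draisma, and M. Drton, ``Half-trek criterion for generic identifiability of linear structural equation models,'' \emph{Ann. Statist.}, vol. 40, no. 3, 2012.
\bibitem{MSD26} L. Mareis, N. Sturma, and M. Drton, ``Semiparametric inference for half-trek estimators in linear structural equation models,'' arXiv:2606.26931, 2026.
\bibitem{RWGR24} N.-D. Reiter, J. Wahl, A. Gerhardus, and J. Runge, ``Causal inference on process graphs, part II: Causal structure and effect identification,'' arXiv:2406.17422, 2024.
\bibitem{HRG25} T. Hochsprung, J. Runge, and A. Gerhardus, ``Using time structure to estimate causal effects,'' arXiv:2504.11076, 2025.
\bibitem{Si72} C. A. Sims, ``Money, income, and causality,'' \emph{Amer. Econ. Rev.}, vol. 62, no. 4, 1972.
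\bibitem{DM58} A. L. Dulmage and N. S. Mendelsohn, ``Coverings of bipartite graphs,'' \emph{Canad. J. Math.}, vol. 10, 1958.
\bibitem{Pe03} V. V. Peller, \emph{Hankel Operators and Their Applications}. Springer, 2003.
\bibitem{DSS70} R. G. Douglas, H. S. Shapiro, and A. L. Shields, ``Cyclic vectors and invariant subspaces for the backward shift operator,'' \emph{Ann. Inst. Fourier}, vol. 20, no. 1, 1970.
\bibitem{GL95} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\end{thebibliography}

\end{document}
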